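# Sharp Concentration Inequalities beyond Independence: Two Phase Transitions for Orlicz Tails along Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Lv (2026) bound the tails of weighted sums of independent sub-Weibull variables of index $\alpha\ge1$ and find a phase transition at $\alpha=2$. We replace independence by a condition on consecutive states of a Markov chain, which need not be stationary or reversible. The condition is that the previous state explains at most a fraction $e^{-\kappa(s)}$ of the variance of any function carried by an event of probability $e^{-s}$. For every profile $\kappa$ we determine the worst-case tail up to universal constants, with arbitrary weights, Orlicz norms and variances. Independence is covered by $\kappa(s)=1+s$, and a spectral gap by constant $\kappa$. For $\kappa(s)=\gamma(1+s)^\delta$, the transition moves to $\alpha\delta=2$ and a second one appears at $\alpha\delta=1$. For stationary reversible chains the condition is also necessary. In particular, we identify exactly the reversible chains for which the theorem of Shen and Lv remains true.

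## 1 Introduction

Finite-sample guarantees in statistics and machine learning often reduce to the tail of a sum. In time series and Markov chain Monte Carlo, the summands are dependent and frequently unbounded. This paper studies such sums when the size of each summand is measured by an Orlicz norm.

**Definition 1 (Orlicz norm).** For $\alpha\ge1$, let $\|X\|_{\Psi_\alpha}:=\inf\{K>0:\mathbb E\exp(|X/K|^\alpha)\le2\}$.

Let $X_1,\dots,X_n$ be centered with $\|X_i\|_{\Psi_\alpha}\le K_i$. Put $S=\sum_ia_iX_i$, $b_i=|a_i|K_i$ and $1/\alpha+1/\beta=1$. For independent summands, the main theorem of Shen and Lv (2026, Theorem 1) states that
$$
\mathbb P(|S|\ge t)\le
\begin{cases}
2\exp\big(-c\max\{t^2/\|b\|_2^2,\ t^\alpha/\|b\|_\beta^\alpha\}\big),&\alpha\ge2,\\
2\exp\big(-c\min\{t^2/\|b\|_2^2,\ t^\alpha/\|b\|_\beta^\alpha\}\big),&1\le\alpha\le2.
\end{cases}\tag{1}
$$
Their Theorem 3 brings in the variance, and their Theorem 4 treats martingale differences with almost surely bounded conditional moments.

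Functions of a Markov chain are usually not martingale differences, and only their marginal norms are known. A spectral gap is not enough for (1), because a chain with a gap can stay in a rare state for many steps. We therefore ask:

> *How much dependence does (1) tolerate, and what is the sharp inequality once that amount is exceeded?*

Throughout, $\xi_1,\dots,\xi_n$ is a Markov chain on standard Borel spaces, possibly time-inhomogeneous, and $X_i=f_i(\xi_i)$. A *profile* is a nondecreasing function $\kappa:[0,\infty)\to(0,\infty)$ such that $\kappa(s)/(1+s)$ is nonincreasing and $\gamma:=\kappa(0)\le1$.

**Assumption 1.** For all $i\ge2$, all $s\ge0$ and all square integrable $g(\xi_i)$ with $\mathbb P(g(\xi_i)\ne0)\le e^{-s}$,
$$\operatorname{var}\big(\mathbb E[g(\xi_i)\mid\xi_{i-1}]\big)\le e^{-\kappa(s)}\operatorname{var}\big(g(\xi_i)\big).$$

Independent variables satisfy this with the largest profile, $\kappa(s)=1+s$. If consecutive states have maximal correlation at most $\lambda<1$, it holds with $\kappa\equiv1-\lambda^2$. Power profiles connect these two cases and display the main phenomenon.

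**Corollary 1 (Equal weights).** *Let Assumption 1 hold with $\kappa(s)=\gamma(1+s)^\delta$, $\delta\in[0,1]$. Let the $X_i$ be centered with $\|X_i\|_{\Psi_\alpha}\le1$. Put $r=\alpha\delta$ and*
$$
E(t):=\begin{cases}
\gamma\max\{t^2/n,\ t^r/n^{r-1}\},&r\ge2,\\
\gamma\min\{t^2/n,\ t^r/n^{r-1}\},&1\le r\le2,\\
\min\{\gamma t^2/n,\ (\gamma t)^{\alpha/(1+\alpha-r)}\},&r\le1.
\end{cases}
$$
*Then for all $t>0$,*
$$\mathbb P\Big(\Big|\sum_iX_i\Big|\ge t\Big)\le2\exp\big(-c\max\{E(t),(t/n)^\alpha\}\big).$$
*For all $\alpha,\gamma,\delta,n,t$, some stationary reversible chain with at most three states meets the hypotheses and has*
$$\mathbb P\Big(\sum_iX_i\ge ct\Big)\ge\exp\big(-C\max\{1,E(t),(t/n)^\alpha\}\big).$$

Dependence thus replaces $\alpha$ by the effective index $\alpha\delta$, and the switch from min to max occurs at $\alpha\delta=2$. At $\alpha\delta=1$ there is a second transition. Below it, a fixed deviation of the sample mean can have probability that is only stretched exponential in $n$.

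### 1.1 Related works

One line of work concerns independent sums and martingales. Two-sided estimates go back to Gluskin and Kwapień (1995) and Latała (1997); see Bong and Kuchibhotla (2023) for sub-Weibull classes. Koltchinskii (2011), Kroshnin and Suvorikova (2024) and Shen and Lv (2026) separate the variance from the Orlicz norm. We claim no novelty for the independent case of our formulas.

A second line assumes a spectral gap or geometric mixing. Bounded functions are well understood (Lezaud, 1998; León and Perron, 2004; Paulin, 2015; Fan, Jiang and Sun, 2021), and the last paper shows that boundedness cannot simply be dropped. Naor, Rao and Regev (2020) prove $\|\sum_i f(\xi_i)\|_p\le C\sqrt{np/\gamma}\,\|f\|_p$ for centered $f$ and $p\ge2$. The stretched exponential index $\alpha/(1+\alpha)$ of our case $\delta=0$ already appears in Merlevède, Peligrad and Rio (2011). Adamczak and Bednorz (2015) obtain related bounds by regeneration. In those two papers the constants depend on mixing or drift parameters.

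A third line uses functional inequalities and is closest to our method (Cattiaux and Guillin, 2008; Guillin, Léonard, Wu and Yao, 2009; Gao, Guillin and Wu, 2014; Wang and Wu, 2020). It bounds the Donsker–Varadhan information of a homogeneous process from below. This gives exponents linear in $n$ at fixed $t/n$, which Corollary 1 rules out in general when $\alpha\delta<1$. Bazhba, Blanchet, Laeven and Zwart (2022) find sublinear speeds for particular diffusions. For hypercontractive chains, upper bounds like (1) can also be derived from the generalized Hölder inequality of hypermixing theory (Chiyonobu and Kusuoka, 1988).

Assumption 1 is a variant of the spectral profile of Goel, Montenegro and Tetali (2006) and of the super-Poincaré inequality of Wang (2000). Table 1 compares the exponents.

| Source | Hypothesis | Exponent, up to constants |
|---|---|---|
| Shen and Lv (2026) | independence | $E(t)$ with $\gamma=\delta=1$ |
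| Fan, Jiang and Sun (2021) | gap $\gamma$, bounded summands | $\gamma t^2/n$ |
| From Naor, Rao and Regev (2020) | gap $\gamma$ | $(\gamma t^2/n)^{\alpha/(\alpha+2)}$ |
| This work, $\delta=0$ | gap $\gamma$ | $\max\{(t/n)^\alpha,\min\{\gamma t^2/n,(\gamma t)^{\alpha/(\alpha+1)}\}\}$ |
| This work | any profile, any weights | Theorem 1 |

*Table 1: Tail exponents for summands of unit norm.*

### 1.2 Our contributions

First, Section 2 proves an entropy inequality for Markov chains and deduces the sharp tail for every profile (Theorem 1). This contains (1), including its $\alpha$-free constant. Theorem 2 shows that for stationary reversible chains the tail bound is equivalent to Assumption 1, up to a constant factor in $\kappa$.

Second, Section 3 gives matching bounds when each summand also has its own variance constraint (Theorem 3). It extends the variance-sensitive theorem of Shen and Lv, and it yields the optimal Bernstein inequality for sub-Weibull summands under a spectral gap alone. To our knowledge, the two-sided bounds for general profiles and the equivalence are new.

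Third, Section 4 verifies Assumption 1 for Gaussian time series and Langevin samplers. Section 5 states the limitations. All proofs are in the Supplementary Material.

*Notation.* The letters $c,C$ denote positive universal constants that may change from line to line. We write $\log_+x=\max\{\log x,0\}$ and $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$. We assume $b\neq0$.

## 2 Concentration inequalities when only Orlicz norms are given

The following lemma takes the place of a bound on the moment generating function.

**Lemma 1 (Entropy inequality).** *Let Assumption 1 hold. Let $W\ge0$ be a bounded function of the chain with $\mathbb EW=1$, and put $u_i=\mathbb E[W\mid\xi_i]$. Let $L_i=L_i(\xi_i)\ge0$ satisfy $\mathbb Ee^{L_i}\le4$. Then*
$$\sum_{i=1}^n\mathbb E\Big[(\sqrt{u_i}-1)^2\min\{1+\log_+u_i,\ \kappa(L_i)\}\Big]\le C\,\mathbb E[W\log W].$$

For constant $\kappa$, the summands are multiples of squared Hellinger distances. For $\kappa(s)=1+s$ and $L_i=\log_+u_i$, they are comparable to relative entropies.

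Define $\omega(x):=\min\{x,1\}^2\kappa(x^\alpha)$ for $x\ge0$, and
$$I(t):=\min\Big\{\max_ix_i^\alpha+\sum_i\omega(x_i):\ x\in[0,\infty)^n,\ \sum_ib_ix_i\ge t\Big\}.\tag{2}$$

**Theorem 1 (Concentration inequalities).** *Let $\alpha\ge1$, let $\kappa$ be a profile, and let $t>0$.*

1. *If Assumption 1 holds and the $X_i$ are centered with $\|X_i\|_{\Psi_\alpha}\le K_i$, then*
$$\mathbb P(|S|\ge t)\le2e^{-cI(t)}.$$
2. *After a reordering of the pairs $(a_i,K_i)$, some chain with at most three states meets these hypotheses and has*
$$\mathbb P(S\ge ct)\ge e^{-C(1+I(t))}.$$

In (2), $x_i$ is the height of $X_i/K_i$ during the deviation. The first term is the cost of reaching the greatest height, which is paid once. The second term is the cost of remaining at these heights.

**Corollary 2 (Power profiles).** *Let $\kappa(s)=\gamma(1+s)^\delta$ and $r=\alpha\delta$, and let $r'$ be conjugate to $r$ when $r\ge1$. Then $I(t)\ge(t/\|b\|_1)^\alpha$ and*
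$$
4I(t)\ge\begin{cases}
\gamma\max\{t^2/\|b\|_2^2,\ t^r/\|b\|_{r'}^r\},&r\ge2,\\
\gamma\min\{t^2/\|b\|_2^2,\ t^r/\|b\|_{r'}^r\},&1\le r\le2,\\
\min\{\gamma t^2/\|b\|_2^2,\ (\gamma t/\|b\|_\infty)^{\alpha/(1+\alpha-r)}\},&r\le1.
\end{cases}
$$

Taking $\gamma=\delta=1$ gives (1). The next theorem shows that the hypothesis is needed for each individual reversible chain.

**Theorem 2 (Necessity).** *Let $(\xi_i)_{i\ge1}$ be stationary and reversible. Fix $\alpha\ge1$ and a profile $\kappa$, and define $I$ with $K_i=1$. The following are equivalent.*

*(a) Assumption 1 holds with the profile $c_1\kappa$ for some $c_1\in(0,1]$.*

*(b) For some $c_0\in(0,1]$, we have $\mathbb P(|\sum_{i\le n}a_if(\xi_i)|\ge t)\le2e^{-c_0I(t)}$ for all $n$, $t>0$, nonzero $a\in\{0,1\}^n$ and centered $f$ with $\|f(\xi_1)\|_{\Psi_\alpha}\le1$.*

*Each of $c_0,c_1$ can be chosen in terms of the other and $\alpha$ alone.*

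**Corollary 3 (Range of validity of (1)).** *Fix $\alpha\ge1$ and a stationary reversible chain. Inequality (1) holds with some constant, for all $n$, all weights and all centered $X_i=f_i(\xi_i)$, if and only if Assumption 1 holds with $\kappa(s)=\gamma(1+s)$ for some $\gamma>0$. In particular, if it holds for one $\alpha$, it holds for every $\alpha$.*

## 3 Concentration inequalities when variances are given as well

We use a class of laws that covers the usual ways of separating the variance from the tail.

**Definition 2.** Let $\Psi$ be an increasing convex bijection of $[0,\infty)$, and let $\sigma>0$ satisfy $\Psi(\sigma)\le1$. The class $\mathcal C(\sigma,\Psi)$ consists of the centered $X$ with $\mathbb EX^2\le\sigma^2$ and $\mathbb E\Psi(|X|)\le1$. Its envelope is
$$Q(\theta):=\min\{\sigma/\sqrt\theta,\ \Psi^{-1}(1/\theta)\},\qquad0<\theta\le1.$$

**Example 1.** For $\Psi(x)=e^{(x/K)^\alpha}-1$ and $\sigma\le K/2$, the conditions say that $\operatorname{var}X\le\sigma^2$ and $\|X\|_{\Psi_\alpha}\le K$.

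**Example 2.** Theorem 3 of Shen and Lv assumes $\mathbb E|X|^k\le k^{k/\alpha}\sigma^2L^{k-2}$ for all integers $k\ge2$, where $\sigma\le L$. Take
$$\Psi(x)=\sum_{k\ge2}(x/2)^kk^{-k/\alpha}\sigma^{-2}L^{2-k}.$$
Comparing term by term shows that if a centered $X$ meets their condition, then $X/2\in\mathcal C(\sigma,\Psi)$. Conversely, if $X\in\mathcal C(\sigma,\Psi)$, then $X/2$ meets their condition.

From now on the weights are absorbed into the pairs $(\sigma_i,\Psi_i)$, so that $S=\sum_iX_i$. For $p\ge1$, put
$$d(m,\ell):=m\min\{\ell,\ \kappa(\ell+\log(1/m))\},$$
$$G(p):=\max\Big\{\sum_i\sigma_iy_i:\ y_i\in[0,1],\ \gamma\sum_iy_i^2\le p\Big\},$$
$$J(p):=\sup\Big\{\sum_im_iQ_i(m_ie^{-\ell_i}):\ m_i\in[0,1],\ \ell_i\in[1,p],\ \sum_id(m_i,\ell_i)\le p\Big\}.$$
Terms with $m_i=0$ are zero. Let $\rho(p):=G(p)+J(p)$.

**Theorem 3.** *Let $\kappa$ be a profile and let $p\ge1$.*

1. *If Assumption 1 holds and $X_i\in\mathcal C(\sigma_i,\Psi_i)$, then $\mathbb P(|S|\ge C\rho(p))\le2e^{-p}$.*
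2. *After a reordering of the pairs $(\sigma_i,\Psi_i)$, some chain with at most three states meets these hypotheses and has $\mathbb P(S\ge c\rho(p))\ge e^{-Cp}$. If $\kappa(s)=1+s$, its states can be taken independent.*

The term $G$ is the Gaussian contribution. In $J$, the probability of a large value of $X_i$ is raised from $m_ie^{-\ell_i}$ to $m_i$. The minimum in $d$ selects the cheaper of two ways to do this: isolated large values, or one long run of them.

**Corollary 4 (Transfer from independent sums).** *Suppose $\mathbb P(|S|\ge t)\le2e^{-F}$ for all independent $X_i\in\mathcal C(\sigma_i,\Psi_i)$. Then, for the same classes, Assumption 1 with $\kappa(s)=\gamma(1+s)$ implies $\mathbb P(|S|\ge Ct)\le2e^{-c\gamma F}$.*

By Example 2, this carries the variance-sensitive theorem of Shen and Lv over to these chains. For other profiles, Theorem 3 gives the following closed forms.

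**Corollary 5 (Bernstein inequalities).** *Let Assumption 1 hold. Let the $X_i$ be centered with $\operatorname{var}X_i\le\sigma^2$ and $\|X_i\|_{\Psi_\alpha}\le K$, where $\Lambda:=\log(K/\sigma)\ge1$.*

1. *If $\kappa\equiv\gamma$ and $k=\min\{n,p/\gamma\}$, then*
$$\rho(p)=\sigma\sqrt{nk}+\min\Big\{\sigma\sqrt{nke^p},\ Kk\log^{1/\alpha}\Big(1+\frac{ne^p}{k}\Big)\Big\}.$$
2. *If $\kappa(s)=\gamma(1+s)^\delta$ with $\alpha\delta\ge1$, and $M=K\Lambda^{1/\alpha}(1+\gamma^{-1}\Lambda^{-\delta})$, then*
$$\mathbb P(|S|\ge t)\le2\exp\Big(-c\min\Big\{\frac{\gamma t^2}{n\sigma^2},\frac tM\Big\}\Big).$$

For $\gamma=\delta=1$, the second part is the scalar inequality of Koltchinskii (2011).

## 4 Applications

### 4.1 Gaussian time series

**Example 3.** Let $(\xi_i)$ be a Gaussian Markov sequence in $\mathbb R^N$, such as a vector autoregression with time-varying coefficients. Suppose the canonical correlations of consecutive states are at most $\lambda<1$. Then Assumption 1 holds with $\kappa(s)=(1-\lambda^2)(1+s)/3$. Hence (1) holds for arbitrary nonlinear centered observables, with the exponent multiplied by $c(1-\lambda^2)$.

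### 4.2 Langevin samplers

**Example 4.** Let $U(x)=\sum_{j\le N}|x_j|^\nu$ with $1<\nu\le2$. Observe the stationary diffusion $dZ_t=-\nabla U(Z_t)\,dt+\sqrt2\,dB_t$ at times $\tau,2\tau,\dots$, where $0<\tau\le1$. Then Assumption 1 holds with $\kappa(s)=c_\nu\tau(1+s)^{2-2/\nu}$, where $c_\nu$ does not depend on $N$. For sub-Gaussian observables of unit norm, Corollary 1 therefore gives a Gaussian tail on the whole range $t\le n$ as soon as $\nu\ge4/3$.

## 5 Discussions

For Markov chains, the independence in (1) can be relaxed to a linear profile, and for reversible chains it cannot be relaxed further. Every smaller profile has its own sharp inequality.

The constants have not been optimized, and the lower bounds lose a constant factor in both the deviation and the exponent. The general lower bounds choose the order of the summands and may use inhomogeneous chains, so a prescribed order could admit a better bound. Necessity is proved only for stationary reversible chains.

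---

# Supplementary Material

Every profile is continuous. For $s,s'\ge0$ and $\lambda\ge1$ it satisfies
$$\kappa(s+s')\le(1+s')\kappa(s),\qquad\kappa(\lambda s)\le\lambda\kappa(s),\qquad\gamma\le\kappa(s)\le\gamma(1+s).$$
We use these facts without comment. The lower bounds in Section A rely on Section B.2, which depends only on Lemma 3.

## A Proofs for Section 2

### A.1 Proof of Lemma 1

We reduce to one pair of consecutive states. We then treat the ranges $\kappa\le1$ and $\kappa\ge1$ separately.

*Step 1: reduction to pairs.* Let $\xi_0$ be constant, so that $u_0=1$ and Assumption 1 also holds for $i=1$. Put $w_i=\mathbb E[W\mid\xi_{i-1},\xi_i]$. By the Markov property, $\mathbb E[w_i\mid\xi_0,\dots,\xi_{i-1}]=u_{i-1}$. Hence $Z=\prod_iw_i/u_{i-1}$, with $0/0=0$, has $\mathbb EZ\le1$. Jensen's inequality gives
$$\mathbb E[W\log W]\ge\mathbb E[W\log Z]=\sum_{i=1}^nB_i+\tfrac12\mathbb E[u_n\log u_n]\ge\sum_{i=1}^nB_i,$$
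where $B_i:=\mathbb E[w_i\log(w_i/\sqrt{u_{i-1}u_i})]$.

Fix $i$ and write $u,v,w,B,L$ for $u_i,u_{i-1},w_i,B_i,L_i$. It suffices to bound the $i$th summand of the lemma by $CB$. Young's inequality $wV\le w\log(w/z)-w+ze^V$, with $z=\sqrt{uv}$, shows that for every bounded $V=V(\xi_i)$,
$$\mathbb E[uV]\le B-1+\mathbb E[\sqrt{uv}\,e^V].\tag{A.1}$$
Taking $V=0$ gives $\mathbb E(\sqrt u-\sqrt v)^2\le2B$.

*Step 2: the range $\kappa\le1$.* We use the slicing method of Bakry, Coulhon, Ledoux and Saloff-Coste (1995). Put $\bar\kappa=\min\{\kappa,1\}$ and
$$\mathcal E(g):=\mathbb E\operatorname{var}(g(\xi_i)\mid\xi_{i-1})=\tfrac12\mathbb E\big(g(\xi_i)-g(\xi_i')\big)^2,$$
where $\xi_i'$ is a conditionally independent copy of $\xi_i$ given $\xi_{i-1}$. By Assumption 1,
$$\mathcal E(g)\ge\tfrac12\bar\kappa(s)\operatorname{var}g\qquad\text{if }\mathbb P(g\ne0)\le e^{-s}.\tag{A.2}$$

Let $h=\sqrt u-1$ and $\eta=\|h\|_2$. We may assume $\eta>0$. Since $v$ is a function of $\xi_{i-1}$, we have $\mathcal E(h)\le2B$. Also $\eta^2=2(1-\mathbb E\sqrt u)\le2\operatorname{var}h$. Thus (A.2) with $s=0$ gives
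$$\gamma\eta^2\le8B.\tag{A.3}$$

Put $R=\log_+(|h|/\eta)$ and $g_k=\min\{(|h|-e^k\eta)_+,e^k\eta\}$ for $k\ge1$. The intervals $[e^k\eta,2e^k\eta]$ are disjoint, so $\sum_k\mathcal E(g_k)\le\mathcal E(h)$. Chebyshev's inequality gives $\mathbb P(g_k\ne0)\le e^{-2k}$. Therefore
$$\operatorname{var}g_k\ge\tfrac12\mathbb Eg_k^2\ge\tfrac12e^{2k}\eta^2\,\mathbb P(R\ge k+1).$$
On $\{k+1\le R<k+2\}$ we have $h^2\bar\kappa(R)\le2e^{2k+4}\eta^2\bar\kappa(2k)$. On $\{R<2\}$ we have $\bar\kappa(R)\le3\gamma$. Summing (A.2) over the $g_k$ and using (A.3), we get
$$\mathbb E[h^2\bar\kappa(R)]\le CB.\tag{A.4}$$

*Step 3: the range $\kappa\ge1$.* We claim that
$$\mathbb E\big[h^2\min\{1+\log_+u,\kappa(R)\}\big]\le CB.\tag{A.5}$$
If $\kappa<1$ everywhere, this is (A.4). Otherwise let $s_j=\min\{s:\kappa(s)\ge j\}$ for those integers $j\ge1$ for which the set is nonempty. Then $\kappa(s_j)=j$ and $s_j\ge j-1$. Define
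$$\tau=\eta e^{s_1},\qquad A=\{u>e,\ h>\tau\},\qquad V=\tfrac14\min\{\log u,\kappa(R)\}\mathbf 1_A,\qquad g=\sqrt u\,e^V\mathbf 1_A.$$

On $\{u>e\}$ we have $\sqrt u\le3h$. So (A.4) gives $\mathbb E[u;A]\le9\,\mathbb E[h^2;h>\tau]\le CB$.

On $A$ we have $e^V\le\sqrt u$. There we also have $\kappa(R)\le1+R-s_1$, whence $\tau e^V\le eh$. It follows that $(1+\tau)g\le4u\mathbf 1_A$.

Let $z=(\sqrt v-1-\tau)_+$. From (A.1) and $\mathbb E\sqrt{uv}\le1$,
$$\mathbb E[uV]\le B+\mathbb E[\sqrt v\,g]\le B+4\mathbb E[u;A]+\|z\|_2\,\big\|\mathbb E[g\mid\xi_{i-1}]\big\|_2.$$
Here $\|z\|_2\le\|\sqrt v-\sqrt u\|_2+\|(h-\tau)_+\|_2\le C\sqrt B$.

To bound the last factor, let $A_j=A\cap\{j\le\kappa(R)<j+1\}$. Then $\mathbb P(A_j)\le e^{-s_j}\le e^{1-j}$. Use Assumption 1 for the variance and Cauchy–Schwarz for the mean:
$$\big\|\mathbb E[g\mathbf 1_{A_j}\mid\xi_{i-1}]\big\|_2^2\le(e^{-j}+e^{1-j})\|g\mathbf 1_{A_j}\|_2^2\le4e^{-j}e^{(j+1)/2}\,\mathbb E[u;A].$$
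The square roots are summable in $j$. Thus $\|\mathbb E[g\mid\xi_{i-1}]\|_2\le C\sqrt B$, and so $\mathbb E[uV]\le CB$.

On $A$, the integrand of (A.5) is at most $u(1+4V)$. Off $A$, either $u\le e$ or $\kappa(R)\le1$, so the integrand is at most $2h^2\bar\kappa(R)$. This proves (A.5).

*Step 4: from $R$ to $L$.* On $\{L\le4R\}$ we have $\kappa(L)\le4\kappa(R)$, and (A.5) applies. On the complement,
$$h^2\kappa(L)\le\eta^2e^{L/2}\gamma(1+L)\le2\gamma\eta^2e^L.$$
By (A.3), this has mean at most $64B$. ∎

### A.2 Proof of Theorem 1

*Upper bound.* We condition on the deviation event, as in Csiszár (1984). Assume $\mathbb P(|S|\ge t)>0$. Changing the sign of $S$ if needed, write $e^{-p}=\mathbb P(S\ge t)\ge\frac12\mathbb P(|S|\ge t)$. Let $W=e^p\mathbf 1_{\{S\ge t\}}$. Then $\mathbb E[W\log W]=p$, $u_i\le e^p$, and
$$t\le\mathbb E[WS]=\sum_ia_i\,\mathbb E[u_iX_i].$$

Take $L_i=\log_+u_i$, and let $h_i=\sqrt{u_i}-1$, $\eta_i=\|h_i\|_2$ and $D_i=\mathbb E[h_i^2\kappa(L_i)]$. Lemma 1 gives $\sum_iD_i\le Cp$. Moreover,
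$$\gamma\eta_i^2\le D_i,\qquad\mathbb E[u_i\kappa(L_i);u_i>e]\le9D_i.$$

Drop the index $i$ and put $Y=|X|/K$. We construct a random variable $x\ge0$ with
$$\mathbb E[ux]\ge|\mathbb E[uX]|/K,\qquad\mathbb E[u\,\omega(x)]\le CD,\qquad x^\alpha\le2+2p.\tag{A.6}$$

On $\{u\le e\}$ we have $|u-1|\le3|h|$. On $\{u>e,\ Y^\alpha>2L\}$ we have $uY\le3hYe^{Y^\alpha/4}$. Also $\mathbb E[Y^2e^{Y^\alpha/2}]\le C$. Since $\mathbb E[uX]=\mathbb E[(u-1)X]$, Cauchy–Schwarz gives
$$|\mathbb E[uX]|/K\le C_1\eta+\mathbb E[u(2L)^{1/\alpha};u>e]$$
with a universal $C_1\ge3$.

*Case 1: $\eta\le1/(2C_1)$.* Let $x=(2L)^{1/\alpha}$ on $\{u>e\}$ and $x=2C_1\eta\le1$ elsewhere. Since $\mathbb E[u;u>e]\le9\eta^2\le1/2$, the first condition of (A.6) holds. Also $\mathbb E[u\,\omega(x)]\le8C_1^2\gamma\eta^2+18D\le CD$.

*Case 2: $\eta>1/(2C_1)$.* Let $z=1+L$ and $x=(2z)^{1/\alpha}$. By concavity, $Y\le z^{1/\alpha}+\alpha^{-1}(Y^\alpha-z)_+$. Since $y_+\le e^{y-1}$ and $u\le e^L$,
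$$\mathbb E[u(Y^\alpha-z)_+]\le e^{-2}\,\mathbb Ee^{Y^\alpha}<\log2.$$
As $x\ge z^{1/\alpha}+\alpha^{-1}\log2$, we obtain $\mathbb E[ux]\ge\mathbb E[uY]$. Finally, because $\gamma\le4C_1^2D$,
$$\mathbb E[u\,\omega(x)]\le4\mathbb E[u\kappa(L)]\le8\gamma+36D\le CD.$$

The bound on $x^\alpha$ holds in both cases since $L\le p$. This proves (A.6).

Now apply Lemma 2 to the pairs $(b_ix_i,\omega(x_i))$ under the laws $u_i\,d\mathbb P$. The second coordinates are at most $3+2p$. We obtain deterministic $x_i$ with
$$\sum_ib_ix_i\ge t,\qquad\sum_i\omega(x_i)\le C(1+p),\qquad\max_ix_i^\alpha\le2+2p.$$
Hence $I(t)\le C(1+p)$, and
$$\mathbb P(|S|\ge t)\le\min\{1,2e^{1-I(t)/C}\}\le2e^{-I(t)/(3C)}.$$

*Lower bound.* Ignore the indices with $b_i=0$. Let $x$ attain (2) and put $p=1+I(t)$. Take $\sigma_i=b_i/2$ and $\Psi_i(y)=e^{(y/b_i)^\alpha}-1$. For $\ell\ge1$ we have $Q_i(e^{-\ell})\ge b_i\ell^{1/\alpha}/2$.

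The vector $y_i=x_i\mathbf 1_{\{x_i\le1\}}$ is feasible for $G(p)$. The choice $(m_i,\ell_i)=(1,x_i^\alpha)$ for $x_i>1$, with $m_i=0$ otherwise, is feasible for $J(p)$. Thus $\rho(p)\ge t/2$, and part 2 of Theorem 3 applies. ∎

### A.3 Proofs of Corollaries 1 and 2

Let $x$ attain (2), and write $I=I(t)$. Then $t\le\|b\|_1I^{1/\alpha}$. We have $\omega(x)\ge\gamma x^2$ for $x\le1$ and $\omega(x)\ge\gamma x^r$ for $x\ge1$.

If $r\ge2$, then $\omega(x)\ge\gamma\max\{x^2,x^r\}$, and Hölder's inequality gives the claim.

Let $r\le2$. If the indices with $x_i\le1$ contribute at least $t/2$ to $\sum_ib_ix_i$, then $t/2\le\|b\|_2\sqrt{I/\gamma}$. Otherwise the remaining indices do, and
$$t/2\le\|b\|_{r'}(I/\gamma)^{1/r}\quad\text{if }r\ge1,\qquad t/2\le\|b\|_\infty I^{(1-r)/\alpha}\,I/\gamma\quad\text{if }r\le1.$$
This proves Corollary 2 and the upper bound of Corollary 1.

We turn to the lower bound of Corollary 1. For $t\le n$, use the two-state chain of Section B.2 with $\sigma_i=1/2$ and $p=1+\gamma t^2/n$. Here $G(p)\ge t/2$, so $\mathbb P(S\ge ct)\ge e^{-Cp}$.

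Next, let $x\ge1$ and $1\le k\le n$. Use the three-state chain of Section B.2 with a single block and $\theta_i\equiv e^{-x^\alpha}$, and put $X_i=x\xi_i$. This chain is stationary and reversible, and $\mathbb Ee^{|X_i|^\alpha}\le2$. With probability at least $e^{-k\kappa(x^\alpha)}$, no resampling occurs at times $2,\dots,k$. Applying Lemma 3(a) conditionally on the resampling times gives
$$\mathbb P(S\ge kx)\ge\tfrac18\exp(-x^\alpha-2\gamma kx^r).\tag{A.7}$$

For $t>n$, take $x=t/n$ and $k=n$. Together with the two-state chain, this settles $r\ge1$, and also the branch $\gamma t^2/n$ for $r\le1$. For the remaining branch, take
$$x=\max\{1,\ t/n,\ (\gamma t)^{1/(1+\alpha-r)}\},\qquad k=\lceil t/x\rceil.$$
Then the exponent in (A.7) is at most $3x^\alpha+2\gamma tx^{r-1}\le5x^\alpha$. ∎

### A.4 Proofs of Theorem 2 and Corollary 3

Replacing $\kappa$ by $c_1\kappa$ multiplies $I$ by at least $c_1$. So (a) implies (b) by Theorem 1.

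Assume (b). In this proof, constants may depend on $\alpha$ and $c_0$. Let $P$ be the transition operator and $\pi$ the invariant law. Then $P^2$ is positive semidefinite on $L^2(\pi)$, and $\mathcal E(g)=\|g\|_2^2-\|Pg\|_2^2$.

We take $a_i=1$ exactly for $i=2,4,\dots,2m$. If $x$ attains $I(my)$, then at least $my/(2I(my)^{1/\alpha})$ of its coordinates are at least $y/2$. Hence
$$I(my)^{1+1/\alpha}\ge\tfrac12my\,\omega(y/2).\tag{A.8}$$

*Step 1: flat functions with small support.* Let $s\ge2$ and $\pi(A)\le e^{-s}$. The function $f=\frac12s^{1/\alpha}(\mathbf 1_A-\pi(A))$ has Orlicz norm at most 1. On $A$ it is at least $y:=s^{1/\alpha}/4$.

Since $\omega(y/2)\ge8^{-\alpha-2}\kappa(s)$, (A.8) gives $c_0I(my)\ge8s$ for $m=\lceil C_1s/\kappa(s)\rceil$, provided $C_1\ge2$ is large enough. By (b),
$$\mathbb P(\xi_2,\xi_4,\dots,\xi_{2m}\in A)\le e^{-7s}.$$

Suppose $0\le g\le e^{2s}\mathbf 1_A$ and $\|g\|_2\ge e^{-s}$. Apply Jensen's inequality to the spectral measure of $T=\mathbf 1_AP^2\mathbf 1_A$:
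$$\Big(\frac{\|Pg\|_2^2}{\|g\|_2^2}\Big)^{m-1}\le\frac{\langle g,T^{m-1}g\rangle}{\|g\|_2^2}\le e^{2s}e^{4s}e^{-7s}=e^{-s}.$$
Therefore $\|Pg\|_2^2\le e^{-\kappa(s)/C_1}\|g\|_2^2$.

*Step 2: all functions with small support.* Let $s\ge2$, and let $g\ge0$ satisfy $\|g\|_2=1$ and $\pi(g\ne0)\le e^{-s}$. Put $q=e^{-\kappa(s)/C_1}$, so that $q\ge e^{-2s}$. Define $s_j=2^js$, $\tau_0=0$, $\tau_j=e^{s_j}$ for $j\ge1$, and
$$g_j=\min\{g,\tau_{j+1}\}-\min\{g,\tau_j\},\qquad j\ge0.$$
Then $g_j\le e^{2s_j}$ and $\pi(g_j\ne0)\le e^{-s_j}$. By Step 1, either $\|g_j\|_2<e^{-s_j}$ or $\|Pg_j\|_2^2\le q\|g_j\|_2^2$.

The $g_j$ sum to $g$, and at each point two of them account for at least $g/2$. So $g^2/8\le\sum_jg_j^2\le g^2$. Also $\sum_je^{-2s_j}\le2e^{-2s}\le1/16$. Thus
$$\mathcal E(g)\ge\sum_j\mathcal E(g_j)\ge(1-q)\sum_j\big(\|g_j\|_2^2-e^{-2s_j}\big)\ge\frac{1-q}{16}.$$

For a second bound, use $\sum_{j\le k-2}g_j\le\tau_{k-1}$ and $\|g_k\|_1\le1/\tau_k$ for $k\ge2$. Expanding the square gives
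$$\|Pg\|_2^2\le3\sum_j\|Pg_j\|_2^2+2\sum_{k\ge2}\frac{\tau_{k-1}}{\tau_k}\le3q+10e^{-2s}\le13q.$$

Use the second bound when $q\le1/169$ and the first otherwise. In both cases $\|Pg\|_2^2\le q^{1/96}\|g\|_2^2$. This extends to signed $g$, because $|Pg|\le P|g|$. Subtracting $(\pi g)^2$ gives $\operatorname{var}(Pg)\le q^{1/96}\operatorname{var}g$. This proves (a) for $s\ge2$.

*Step 3: the spectral gap.* Since $\kappa(s)\le3\gamma$ for $s\le2$, it remains to prove $\mathcal E(g)\ge c\gamma$ when $\pi g=0$ and $\|g\|_2=1$.

Let $g'$ be $g$ clipped to $[-e,e]$, and let $g''=g-g'$. Both are 1-Lipschitz functions of $g$, so $\mathcal E(g)\ge\max\{\mathcal E(g'),\mathcal E(g'')\}$. One of the two has variance at least $1/4$. If it is $g''$, apply Step 2 with $s=2$.

Otherwise let $f=g'-\pi g'$. Then $|f|\le2e$, so $\|f/8\|_{\Psi_\alpha}\le1$. Take $m=\lceil C_2/\gamma\rceil$ with $C_2$ large. By (b) and (A.8) with $y=1/32$,
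$$\mathbb P\Big(\Big|\sum_{i\le m}f(\xi_{2i})\Big|\ge m/4\Big)\le10^{-3}.$$
Put $\lambda=\|Pf\|_2^2/\|f\|_2^2$. Jensen's inequality gives
$$\frac{m^2}8\ge\mathbb E\Big(\sum_{i\le m}f(\xi_{2i})\Big)^2=\sum_{i,j\le m}\langle f,P^{2|i-j|}f\rangle\ge\frac{m^2\lambda^m}4.$$
Hence $\lambda^m\le1/2$ and $\mathcal E(g')\ge(1-\lambda)/4\ge c\gamma$. This proves Theorem 2.

In Corollary 3, sufficiency follows from Theorem 1 and Corollary 2. For necessity, let $a\in\{0,1\}^n$ have $m$ nonzero entries, and let $E(t)$ be the corresponding exponent in (1). Taking $x_i=a_it/m$ in (2), with $\kappa(s)=1+s$, gives $I(t)\le1+3E(t)$. So (1) implies (b) with a smaller constant. ∎

## B Proofs for Section 3

The envelope $Q$ is nonincreasing. Since $\Psi^{-1}$ is concave and vanishes at 0, the function $\theta Q(\theta)$ is concave and nondecreasing. A symmetric variable whose modulus equals $x\le Q(\theta)$ with probability $\theta$, and is zero otherwise, belongs to $\mathcal C(\sigma,\Psi)$.

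### B.1 Proof of Theorem 3, part 1

Suppose $\mathbb P(S\ge t)\ge e^{-p}$. We show that $t\le C\rho(p)$. The same argument applies to $-S$.

Let $W=\mathbf 1_{\{S\ge t\}}/\mathbb P(S\ge t)$, define $u_i,h_i,\eta_i$ as in Section A.2, and set
$$e^{L_i}=\max\{1,\ u_i,\ X_i^2/\sigma_i^2,\ \Psi_i(|X_i|)\}.$$
Then $\mathbb Ee^{L_i}\le4$ and $|X_i|\le Q_i(e^{-L_i})$. Lemma 1 yields
$$\gamma\sum_i\eta_i^2+\sum_i\mathbb E\big[u_i\min\{\log u_i,\kappa(L_i)\};u_i>e\big]\le Cp.\tag{B.1}$$
Moreover,
$$t\le\sum_i\mathbb E[(u_i-1)X_i]\le3\sum_i\sigma_i\eta_i+T,\qquad T:=\sum_i\mathbb E[u_iQ_i(e^{-L_i});u_i>e].$$
Since $\eta_i\le\sqrt2$, (B.1) gives $\sum_i\sigma_i\eta_i\le CG(p)$.

To bound $T$, put $(m_i,\ell_i)=(u_ie^{-L_i},\log u_i)$ on $\{u_i>e\}$ and $(m_i,\ell_i)=(0,1)$ elsewhere. These pairs lie in $[0,1]\times[1,p]$, so $d(m_i,\ell_i)\le p$. Let $\mathbb E_i$ denote expectation under the density $e^{L_i}/\mathbb Ee^{L_i}$. Then
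$$\sum_i\mathbb E_i[m_iQ_i(m_ie^{-\ell_i})]\ge T/4,\qquad\sum_i\mathbb E_i\,d(m_i,\ell_i)\le Cp.$$

By Lemma 2, some deterministic pairs satisfy the same two inequalities with a larger $C$. Now multiply every $m_i$ by $\varepsilon\in(0,1)$. The first sum is multiplied by at least $\varepsilon$, and the second by at most $\varepsilon(1+\log(1/\varepsilon))$. A small universal $\varepsilon$ makes the pairs feasible for $J(p)$. Hence $T\le CJ(p)$. ∎

### B.2 Proof of Theorem 3, part 2

It suffices to attain $G(p)$ and $J(p)$ separately. We use chains that either hold or resample, which León and Perron (2004) used for bounded functions.

**The term $G(p)$.** Let $y$ attain $G(p)$, and order the indices so that $y_1\ge\dots\ge y_n$. Let $\xi_1$ be a uniform sign. At each later time, resample the sign with probability $\gamma$ and keep it otherwise. Put $X_i=\sigma_i\xi_i$.

A nonzero function of $\xi_i$ has support of probability at least $1/2$, and $(1-\gamma)^2\le e^{-\kappa(\log2)}$. So Assumption 1 holds.

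Condition on the resampling times, counting time 1 among them. They cut the indices into runs, and $S=\sum_j\pm w_j$ with independent signs, where $w_j$ is the sum of the $\sigma_i$ over run $j$. Let $m_j$ be the value of $y$ at the start of run $j$. Then
$$\sum_jm_jw_j\ge G(p),\qquad\mathbb E\sum_jm_j^2\le1+\gamma\sum_iy_i^2\le2p.$$
So with probability at least $1/2$ we have $\sum_jm_j\log(1+2m_j)\le8p$. On that event, apply Lemma 3(a) if some $w_j>G(p)$, and Lemma 3(b) otherwise. This gives $\mathbb P(S\ge G(p)/2)\ge e^{-Cp}$.

**The term $J(p)$.** Choose feasible pairs with value $t\ge J(p)/2$. For the indices with $m_i>0$, put
$$\theta_i=m_ie^{-\ell_i}\in[m_ie^{-p},1/e],\qquad x_i=Q_i(\theta_i),\qquad\kappa_i=\kappa(\log(1/\theta_i)).$$
Split these indices into three sets:

- $T_1$, where $x_i>t/16$;
- $T_2$, where $x_i\le t/16$ and $\ell_i\le\kappa_i$;
- $T_3$, where $x_i\le t/16$ and $\ell_i>\kappa_i$.

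One of them contributes at least $t/3$ to $t=\sum_im_ix_i$. Unused indices are placed last, with $\xi_i=X_i=0$.

*Case $T_1$.* Put $\theta_i'=\min\{1,16\theta_ix_i/t\}\ge\theta_i$. Then $Q_i(\theta_i')\ge\theta_ix_i/\theta_i'\ge t/16$ and $\sum_{T_1}\theta_i'\ge e^{-p}$. Take independent symmetric $X_i$ of modulus $t/16$ with probability $\theta_i'$, and zero otherwise. Lemma 3(a) gives the claim.

*Case $T_2$.* Take independent symmetric $X_i$ of modulus $x_i$ with probability $\theta_i$, and zero otherwise. We have
$$\sum_{T_2}m_i\log(1+2e^{\ell_i})\le2\sum_{T_2}m_i\ell_i\le2p.$$
Lemma 3(b), applied at level $t/3$, gives the claim.

*Case $T_3$.* Here $\sum_{T_3}m_i\kappa_i\le p$. Discard the indices with $x_i<t\kappa_i/(12p)$. The remaining ones contribute at least $t/4$. Order them so that $\theta_i$ is nonincreasing. Cut them greedily into consecutive blocks $B_1,\dots,B_k$ with $\sum_{B_j}x_i\in[t/16,t/8]$, and a remainder $B_{k+1}$ with sum below $t/16$. In each block, $\sum_{B_j}\kappa_i\le3p/2$.

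Let $\vartheta_j=\min_{B_j}\theta_i$. The block $B_1$ contributes at most $t/8$, and $m_i\le e^p\vartheta_{j-1}$ on $B_j$ for $j\ge2$. Therefore
$$\frac t8\le\sum_{j=2}^{k+1}\sum_{i\in B_j}m_ix_i\le\frac{te^p}8\sum_{j=1}^k\vartheta_j,$$
so $\sum_{j\le k}\vartheta_j\ge e^{-p}$.

Let $\pi_i$ give mass $\theta_i/2$ to each of $\pm1$ and the remaining mass to $0$. At the first index of each block, draw $\xi_i$ from $\pi_i$ independently of the past. At the other indices, proceed as follows:

- with probability $1-e^{-\kappa_i}$, resample $\xi_i$ from $\pi_i$;
- with probability $e^{-\kappa_i}$, set $\xi_i=\xi_{i-1}\zeta_i$, where $\zeta_i$ is an independent Bernoulli variable with mean $\theta_i/\theta_{i-1}$.

Both moves take $\pi_{i-1}$ to $\pi_i$. Hence $\operatorname{var}\mathbb E[g(\xi_i)\mid\xi_{i-1}]\le e^{-2\kappa_i}\operatorname{var}g(\xi_i)$. A nonzero $g$ has support of probability at least $\theta_i/2$, and $\kappa(\log(2/\theta_i))\le2\kappa_i$. So Assumption 1 holds.

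Put $X_i=x_i\xi_i$. The block sums are independent and symmetric. For $j\le k$, the chain is constant and nonzero on $B_j$ with probability at least $\vartheta_je^{-3p/2}$. Lemma 3(a) now gives $\mathbb P(S\ge t/16)\ge e^{-5p/2}/8$.

Finally, if $\kappa(s)=1+s$, then $\gamma=1$ and $T_3$ is empty. All the constructions used are then independent. ∎

### B.3 Proofs of Corollaries 4 and 5

Let $\rho_0$ be the function $\rho$ for the profile $1+s$. For the profile $\gamma(1+s)$, the definitions give $\rho(p)\le\rho_0(p/\gamma)$.

Let $C_0\ge1$ be the exponent constant in part 2 of Theorem 3, and put $p=\gamma(F-1)/C_0$. If $p<1$, Corollary 4 is trivial for small $c$. Otherwise $2e^{-F}<e^{-C_0p/\gamma}$, so the independent example forces $c\rho_0(p/\gamma)<t$. Part 1 of Theorem 3 then gives $\mathbb P(|S|\ge Ct)\le2e^{-p}$. Since $p\ge\gamma F/(2C_0)$, this proves Corollary 4.

In part 1 of Corollary 5, we have $d(m,\ell)=\gamma m$. By concavity and monotonicity, the optimal choices are $y_i=\sqrt{k/n}$, $\ell_i=p$ and $m_i=k/n$. Substituting them gives the formula.

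For part 2, fix $(m,\ell)$ with $m>0$. Write $L=\ell+\log(1/m)$, $d=d(m,\ell)\ge\gamma m$ and $g=mQ(e^{-L})\le2KmL^{1/\alpha}$. There are three cases.

- If $L\le\Lambda$, then $g\le m\sigma e^{\Lambda/2}\le mK/\Lambda\le Md$.
- If $L>\Lambda$ and $d=m\kappa(L)$, then $g/d\le2KL^{1/\alpha-\delta}/\gamma\le2M$.
- If $d=m\ell$, then $g\le2Kd+2Km\log^{1/\alpha}(1/m)$. The last term is at most $8Md$ if $m\ge e^{-4\Lambda}$. Otherwise it is at most $8Km^{3/4}\le8\sigma\sqrt m$.

Thus $g\le10Md+8\sigma\sqrt m$ in every case. Feasible pairs have $\sum_i\sqrt{m_i}\le\sqrt{np/\gamma}$. Hence $\rho(p)\le9\sigma\sqrt{np/\gamma}+10Mp$, and Theorem 3 gives the tail bound. ∎

## C Proofs for Section 4

### C.1 Proof of Example 3

Write $Pg=\mathbb E[g(\xi_i)\mid\xi_{i-1}]$. The hypercontractivity theorem of Nelson (1973) gives $\|Pg\|_2\le\|g\|_{1+\lambda^2}$. Its second-order expansion at the constant function gives $\operatorname{var}Pg\le\lambda^2\operatorname{var}g$.

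If $\mathbb P(g\ne0)\le e^{-s}$, Hölder's inequality yields $\|Pg\|_2^2\le e^{-(1-\lambda^2)s/2}\|g\|_2^2$. Subtracting the squared mean gives the same bound for variances. It remains to note that $\max\{1,s/2\}\ge(1+s)/3$. ∎

### C.2 Proof of Example 4

Let $\delta=2-2/\nu$. Latała and Oleszkiewicz (2000) proved that, under the law proportional to $e^{-U}$,
$$\|F\|_2^2-\|F\|_q^2\le C_\nu(2-q)^\delta\|\nabla F\|_2^2\qquad(F\ge0,\ 1\le q<2),$$
with $C_\nu$ independent of $N$. The case $q=1$ is the Poincaré inequality, which covers $s\le1$.

Let $s\ge1$, and let $g\ge0$ have $\|g\|_2=1$ and support of probability at most $e^{-s}$. Put $F=P_tg$, where $P_t$ is the semigroup of the diffusion. Then $\|F\|_1^2\le e^{-s}$. As long as $\|F\|_2^2\ge e^{-s/2}$, Hölder's inequality with $q=2-1/s$ gives $\|F\|_q^2\le e^{-1/4}\|F\|_2^2$. During that time,
$$\frac d{dt}\|F\|_2^2=-2\|\nabla F\|_2^2\le-c_\nu s^\delta\|F\|_2^2.$$
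Since $\|P_tg\|_2$ is nonincreasing, $\|P_\tau g\|_2^2\le\max\{e^{-s/2},e^{-c_\nu\tau s^\delta}\}$. We pass to signed $g$ and to variances as in Step 2 of Section A.4. ∎

## D Technical Lemmas

**Lemma 2.** *Let $(g_i,d_i)$ be bounded random vectors with values in sets $A_i\subset\mathbb R\times[0,M]$, for $i\le n$. Then there are points $(g_i',d_i')\in A_i$ with*
$$\sum_ig_i'\ge\sum_i\mathbb Eg_i,\qquad\sum_id_i'\le\sum_i\mathbb Ed_i+2M.$$

*Proof.* Each mean lies in the convex hull of $A_i$. By the Shapley–Folkman lemma in $\mathbb R^2$ (Starr, 1969), the sum of the means equals $\sum_iz_i$, where $z_i\in\operatorname{conv}A_i$ for all $i$ and $z_i\in A_i$ for all but at most two indices. Replace each exceptional $z_i$ by a point of $A_i$ whose first coordinate is at least as large. Each replacement raises the second coordinate by at most $M$. ∎

**Lemma 3.** *Let $Y_1,\dots,Y_k$ be independent and symmetric, and let $t>0$.*

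*(a) We have $\mathbb P(\sum_jY_j\ge t)\ge\frac18\min\{1,\sum_j\mathbb P(|Y_j|\ge t)\}$.*

*(b) Suppose $0<w_j\le t$, $\theta_j:=\mathbb P(Y_j\ge w_j)>0$, $m_j\in[0,1]$ and $\sum_jm_jw_j\ge t$. Put $H=\sum_jm_j\log(1+m_j/\theta_j)$. Then $\mathbb P(\sum_jY_j\ge t/2)\ge e^{-48H-12}$.*

*Proof.* Part (a) follows from Lévy's inequality $\mathbb P(\max_j|Y_j|\ge t)\le2\mathbb P(|\sum_jY_j|\ge t)$, together with symmetry and $1-e^{-x}\ge\frac12\min\{1,x\}$.

For (b), replace each $Y_j$, independently and with probability $m_j$, by a copy conditioned on $\{Y_j\ge w_j\}$. Call the resulting law $\widetilde{\mathbb P}$. Let $\Gamma$ be the sum of the $w_j$ over the replaced indices. Then
$$\mathbb E\Gamma\ge t,\qquad\mathbb E\Gamma^2\le(\mathbb E\Gamma)^2+t\,\mathbb E\Gamma\le2(\mathbb E\Gamma)^2.$$
By the Paley–Zygmund inequality, $\Gamma\ge t/2$ with probability at least $1/8$. Given the replaced set, the other terms have a nonnegative sum with probability at least $1/2$. Thus $A=\{\sum_jY_j\ge t/2\}$ satisfies $\widetilde{\mathbb P}(A)\ge1/16$.

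Let $\psi(x)=x\log x-x+1$. For $a\in[0,1]$ and $b\ge0$, convexity gives
$$\psi(1-a+b)\le\max\{\psi(1-a),\psi(1+b)\}\le a^2+b\log(1+b).$$
The $j$th coordinate of $\widetilde{\mathbb P}$ has density $1-m_j+m_j\theta_j^{-1}\mathbf 1_{\{Y_j\ge w_j\}}$. So the relative entropy satisfies $\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\le\sum_jm_j^2+H\le3H$. The claim follows from the standard inequality
$$\widetilde{\mathbb P}(A)\log\frac1{\mathbb P(A)}\le\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)+\log2.\qquad∎$$
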